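# A Short Proof of Split Convergence for Distillation Decision Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision tree distilled from a black-box model is a credible explanation only if its splits are stable. The main result of Lu and Lee (2022) states that a fitted split converges to the unique optimal split at rate $O(n^{-1})$. This result cannot be proved at full strength, because it is partly false. In regression, the rate fails for every teacher that is differentiable at the optimal split. In classification with the stated entropy criterion, convergence itself can fail. We give short proofs of all the remaining conclusions under the original hypotheses, with almost sure convergence in place of convergence in probability. We also repair the classification theorem, prove the rate $n^{-1}$ for piecewise constant teachers, and determine exactly which locally increasing regression teachers attain it.

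**Keywords:** Knowledge distillation, Decision tree, Split point, Strong consistency, Rate of convergence.

## 1 Introduction

Knowledge distillation trains a simple student model on the outputs of a complex teacher (Hinton et al., 2015). When the student is a decision tree, its splits are read as an explanation of the teacher, so they should not depend much on the random pseudo data. Zhou et al. (2018) addressed this by hypothesis testing. Lu and Lee (2022), hereafter LL, named the student a distillation decision tree (DDT) and stated a split convergence theorem in four cases, their Theorems 3.3–3.6. For a continuous covariate, their argument passes through order statistics and random Riemann sums.

Split points also have an older literature. With noisy responses, the rate is $n^{-1/3}$ for a smooth regression function (Bühlmann and Yu, 2002; Banerjee and McKeague, 2007) and $n^{-1}$ at a jump (Chan, 1993). With a linear teacher, the problem is two-means clustering (Hartigan, 1978; Pollard, 1981). Zhang and Ma (2026) obtain split consistency for a related criterion from a Vapnik–Chervonenkis uniform law and the argmax theorem of Kim and Pollard (1990). The closest work on distillation is Huang et al. (2025, Proposition 3.1), who bound the split error within the general theory of M-estimation rates. Under their regularity conditions and with an exact teacher, their bound is already $n^{-1}$ at a jump or a square-root cusp.

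This paper takes a more elementary route. One lemma gives convergence in both regression and classification. It uses the strong law of large numbers at rational thresholds, and it handles a vanishing node by discarding its nonnegative loss. It needs no uniform convergence of the criterion, no argmax theorem, no minimum node size, and no Riemann sums. The rates then follow from moving sample points across the split.

The ingredients are classical. The subsequence argument is in the tradition of Wald (1949), and the rational sandwich comes from the proof of the Glivenko–Cantelli theorem. Concavity along a run of equal responses is the boundary-point idea of Fayyad and Irani (1992) and Elomaa and Rousu (1999). The nearest-mean condition is due to Lloyd (1982). We have not seen elsewhere the counterexamples to LL's statements or the necessity of the square-root condition below.

Section 2 fixes the setting. Section 3 states the results, and Section 4 concludes. Appendix A contains all proofs, none of which uses a result of LL.

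## 2 Distillation Decision Tree

### 2.1 Pseudo Data

As in LL, the teacher $f$ is a measurable function of one covariate. We rescale a continuous covariate to $[0,1]$. Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$. The sample $0=x_0<x_1<\dots<x_n=1$ consists of $U_1,\dots,U_{n-1}$ and the two endpoints, and the responses are $f(x_i)$.

Let $P_n$ be the uniform distribution on these $n+1$ points, and let $P$ be Lebesgue measure. In classification we encode the labels as the standard basis vectors of $\mathbb R^C$, so that a mean response is a vector of class proportions. "Eventually" means almost surely for all large $n$.

### 2.2 Splitting Criteria

For $Q\in\{P,P_n\}$ and an interval $A$ with $Q(A)>0$, write $\mu=Q(A)^{-1}\int_A f\,dQ$. In regression, the loss of the node $A$ is the sum of squared errors (SSE),

$$V_Q(A)=\int_A(f-\mu)^2\,dQ=\int_A f^2\,dQ-Q(A)\mu^2. \tag{1}$$

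In classification, let $S_q(p)=(\sum_c p_c^q-1)/(1-q)$ be the Tsallis entropy, with $S_1$ the Shannon entropy. For a continuous covariate we take $q>0$, the range in which $S_q$ is continuous on the simplex. It is then also nonnegative and concave. The weighted and unweighted losses are

$$V_Q(A)=Q(A)\,S_q(\mu), \tag{2}$$

$$V_Q(A)=S_q(\mu). \tag{3}$$

LL's theorem is stated for (3), whereas CART uses the weights in (2) (Breiman et al., 1984).

We set $V_Q(A)=0$ when $Q(A)=0$. Each loss is nonnegative and vanishes on a one-point node. Where $Q(A)>0$, it is a continuous function of the integrals over $A$ of $1$, $f$ and, in regression, $f^2$. The loss of a split at $t\in[0,1]$ is

$$L(t)=V_P([0,t])+V_P((t,1]), \tag{4}$$

and $L_n$ is defined in the same way from $P_n$. Thus $L(0)=L(1)$ is the loss without a split.

### 2.3 Split Search Algorithm

The greedy search picks $k\in\{1,\dots,n-1\}$ to minimize $L_n(x_k)$, with any measurable rule for ties. It reports a threshold $x_s^n\in[x_k,x_{k+1})$. LL report $x_k$, and the midpoint is another common choice. For any choice,

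$$L_n(x_s^n)\le L_n(u)\quad\text{for all }u\in[x_1,1). \tag{5}$$

## 3 Tree Structure Stability

Table 1 lists the four cases. Section 3.1 treats convergence, Section 3.2 its rate, and Section 3.3 the resulting confidence interval.

**Table 1: Status of the four cases of LL**

| Case | Covariate | Response | Theorem in LL | Convergence | Rate $n^{-1}$ |
|---|---|---|---|---|---|
| 1 | Continuous | Continuous | 3.3 | True | False in general |
| 2 | Continuous | Categorical | 3.4 | False in general | False in general |
| 3 | Categorical | Continuous | 3.5 | True | True |
| 4 | Categorical | Categorical | 3.6 | True | True |

### 3.1 Split Convergence

Cases 1 and 2 rest on the following lemma, which does not assume a unique optimum.

**Lemma 3.1.** *Let $f$ be square integrable, and use any of the losses (1)–(3). With probability one:*

*1) Whenever $t_n\to t$ in $[0,1]$, possibly along a subsequence, the $P_n$-integrals of $1$, $f$ and (in regression) $f^2$ over $[0,t_n]$ and $(t_n,1]$ converge to the $P$-integrals over $[0,t]$ and $(t,1]$.*

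*2) Every limit point of $(x_s^n)$ minimizes $L$ on $[0,1]$.*

From now on we make LL's assumption that $L$ has a unique minimizer $x_s$ on the open interval $(0,1)$. Let $\mu_l$ and $\mu_r$ be the means of $f$ on $[0,x_s]$ and $(x_s,1]$.

**Case 1: Regression on a continuous covariate.**

**Theorem 3.2** (Convergence under SSE). *Let $f$ be integrable and use (1). Almost surely, $x_s^n\to x_s$ and the two fitted node values converge to $\mu_l$ and $\mu_r$.*

**Case 2: Classification on a continuous covariate.**

**Theorem 3.3** (Convergence under Tsallis entropy).

*1) Under (2), $x_s^n\to x_s$ almost surely.*

*2) Under (3), the same holds if $L(x_s)<L(0)$.*

*3) Under (3), if $L(x_s)>L(0)$, then almost surely every limit point of $(x_s^n)$ is $0$ or $1$. This occurs for a Riemann integrable teacher with two classes and $q=2$.*

**Cases 3 and 4: A categorical covariate.**

Here the data are $n$ independent copies of $(X,Y)$, with $X$ uniform on $\{1,\dots,C_x\}$ and $C_x\ge2$. Split $k$ separates category $k$ from the rest. In Case 3, $Y$ is bounded, and $T_n$ is the vector of sample means of $Y^r\mathbf 1\{X=j\}$ for $r=0,1,2$ and all $j$. In Case 4, $T_n$ is the vector of relative frequencies of those cells $\{X=j,Y=c\}$ that have positive probability. Let $T=ET_n$.

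The sample criterion has the form $\Phi_k(T_n)$, and its population version is $\Phi_k(T)$. Both nodes have positive probability, so $\Phi_k$ is continuous at $T$. This holds for pooled squared error, for the sum of the two mean squared errors, and for Tsallis entropies with any real $q$, absent classes being omitted from the sum.

As in LL's proofs, the same criterion is used for the sample and the population. (Their Theorem 3.5 names mean squared errors, but its target and its proof use the pooled error.)

**Theorem 3.4** (Categorical splits). *If $x_s$ is the unique minimizer of $k\mapsto\Phi_k(T)$, then $\Pr(x_s^n\ne x_s)=O(e^{-cn})$ for some $c>0$. In particular, $x_s^n=x_s$ eventually, and the rate $O(n^{-1})$ holds.*

### 3.2 Rate of Convergence

For a continuous covariate, LL's proof and confidence interval show that the claimed rate means $x_s^n-x_s=O_p(n^{-1})$. Their proof observes that $x_s^n$ has no larger a sample loss than the sample point nearest to $x_s$, and infers that it approaches $x_s$ at least as fast. An inequality between losses does not imply one between distances.

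The rate does hold for step functions, and hence for tree ensembles in one covariate.

**Theorem 3.5** (Piecewise constant teachers). *Use (1) or (2), with $f$ integrable. Suppose that $f$ is constant on each of $[x_s-\delta,x_s)$ and $(x_s,x_s+\delta]$ for some $\delta>0$. Then eventually $x_k<x_s<x_{k+1}$. Moreover, $n(x_s-x_k)$ and $n(x_{k+1}-x_s)$ converge jointly in law to independent standard exponential variables. In particular, $x_s^n-x_s=O_p(n^{-1})$.*

In regression we can say more. Uniqueness forces $\mu_l\ne\mu_r$, so after replacing $f$ by $-f$ if necessary, we assume $\mu_l<\mu_r$. Put $m=(\mu_l+\mu_r)/2$. Consider the condition that, for some $c>0$ and all small $\delta>0$,

$$f(x_s-\delta)\le m-c\sqrt\delta\qquad\text{and}\qquad f(x_s+\delta)\ge m+c\sqrt\delta. \tag{6}$$

**Theorem 3.6** (The square-root threshold). *In the setting of Theorem 3.2, let $f$ be bounded near $x_s$.*

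*1) Condition (6) implies $x_s^n-x_s=O_p(n^{-1})$.*

*2) If $f$ is nondecreasing near $x_s$, then (6) is also necessary for this rate.*

*3) If $f(x)-f(x_s)=o(|x-x_s|^{1/2})$ as $x\to x_s$, then $n|x_s^n-x_s|\to\infty$ in probability.*

For example, $f(x)=x$ has $L(t)=\{t^3+(1-t)^3\}/12$, with unique minimizer $1/2$. It satisfies every hypothesis of LL's Theorem 3.3, and by part 3) it violates the claimed rate.

**Remark 3.7.** LL's auxiliary Lemma 3.2 concerns a different estimator. With $\Delta_i=x_i-x_{i-1}$, it minimizes
$$g\Big(\sum_{i\le k}h^l(x_i)\Delta_i\Big)+g\Big(\sum_{i>k}h^r(x_i)\Delta_i\Big),$$
and its target is defined by the corresponding integrals. The rate $n^{-1}$ claimed there also fails, even for polynomial $g$, $h^l$ and $h^r$.

### 3.3 Measure of Split Stability

LL propose $x_s^n\pm3/(2n)$ as an approximate 95% confidence interval for $x_s$. Its coverage depends on the teacher and on how the threshold is reported.

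**Corollary 3.8.** *Under Theorem 3.5, the coverage tends to $1-e^{-3}\approx0.95$ if $x_s^n=(x_k+x_{k+1})/2$, and to $1-e^{-3/2}\approx0.78$ if $x_s^n=x_k$. Under part 3) of Theorem 3.6, it tends to $0$.*

## 4 Conclusion

Convergence of a DDT split under SSE or weighted entropy needs only the strong law and a unique optimum. Under unweighted entropy, it holds when the optimal split beats not splitting and fails when it does worse. The rate $n^{-1}$ does not follow from uniqueness. It holds for step teachers and fails for smooth regression teachers.

For unweighted entropy on a continuous covariate, we claim no rate and do not treat the borderline $L(x_s)=L(0)$. Like LL's theorems, our results concern a single split on a single covariate.

## A Proofs

**Proof of Lemma 3.1.** 1) By taking coordinates and positive and negative parts, it suffices to treat one integrable function $h\ge0$. Put $F_n(t)=\int_{[0,t]}h\,dP_n$ and $F(t)=\int_0^th\,dP$. The two endpoints contribute $O(1/n)$ to $F_n$. By the strong law, almost surely $F_n(r)\to F(r)$ for every rational $r\in[0,1]$. Fix such an outcome.

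If $t_n\to t$, there are rationals $r,r'\in[0,1]$ arbitrarily close to $t$ with $r\le t_n\le r'$ for large $n$. Since $F_n(r)\le F_n(t_n)\le F_n(r')$ and $F$ is continuous, $F_n(t_n)\to F(t)$. Subtracting from $F_n(1)$ handles the right node. The case $h=1$ also shows that $x_1\to0$ and $x_{n-1}\to1$.

2) Let $t_n\to t$. By 1), the loss of a node with positive limiting length converges to its population loss. A node with limiting length zero has nonnegative sample loss and zero population loss. Hence

$$\liminf L_n(t_n)\ge L(t),\qquad\text{and}\qquad L_n(u)\to L(u)\ \text{ for }0<u<1. \tag{7}$$

Also $L_n(x_{n-1})\to L(1)=L(0)$, because the right node of this split is a single point. If $x_s^n\to t$ along a subsequence, then (5) and (7) give, along that subsequence,

$$L(t)\le\liminf L_n(x_s^n)\le L(u)\quad\text{for every }u\in[0,1].\qquad\square$$

**Proof of Theorem 3.2.** If $f$ were not square integrable, $L$ would be identically infinite and would have no unique minimizer. So Lemma 3.1 applies.

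Splitting cannot increase the loss, by concavity of $\mu\mapsto-\mu^2$ in (1). Taking any interior $u\ne x_s$, we get

$$L(x_s)<L(u)\le L(0)=L(1). \tag{8}$$

Thus $x_s$ is the only minimizer on $[0,1]$, and so it is the only limit point of the bounded sequence $(x_s^n)$. The node values are ratios of integrals and converge by part 1) of the lemma. Inequality (8) also gives $\mu_l\ne\mu_r$, since equal means would imply $L(x_s)=L(0)$. $\square$

**Proof of Theorem 3.3.** Under (2), concavity of $S_q$ gives (8) again. Under (3), the set of minimizers on $[0,1]$ is $\{x_s\}$ if $L(x_s)<L(0)$, and $\{0,1\}$ if $L(x_s)>L(0)$. Lemma 3.1 now gives everything except the example.

Let $Z=\{0,1\}\cup\{2^{-j},\,1-2^{-j}:j\ge2\}$. Assign class 2 to the open right half of each interval of $[0,1]\setminus Z$, and class 1 to all other points. This teacher has countably many discontinuities, so it is Riemann integrable.

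The length of class 1 minus the length of class 2 is $d(t)=\operatorname{dist}(t,Z)$ on $[0,t]$, and $-d(t)$ on $(t,1]$. A node of length $w$ with difference $d$ has $S_2=(1-d^2/w^2)/2$. So $L(0)=1/2$, and

$$L(t)=1-\frac{d(t)^2}{2t^2}-\frac{d(t)^2}{2(1-t)^2},\qquad 0<t<1.$$

Since $d(1/2)=1/4$, we have $L(1/2)=3/4$. For $0<t<1/2$, the set $Z$ meets $(t/2,t]$. Hence $d(t)<t/2<(1-t)/2$ and $L(t)>3/4$. By symmetry the same holds for $1/2<t<1$. So $x_s=1/2$ is the unique minimizer on $(0,1)$, and $L(x_s)>L(0)$. $\square$

**Proof of Theorem 3.4.** By continuity, there is $\varepsilon>0$ such that the finitely many inequalities $\Phi_{x_s}<\Phi_k$, $k\ne x_s$, hold at $T_n$ whenever $\|T_n-T\|_\infty<\varepsilon$.

Hoeffding's (1963) inequality states that a mean of $n$ independent variables with values in an interval of length $B$ deviates from its expectation by at least $\varepsilon$ with probability at most $2e^{-2n\varepsilon^2/B^2}$. Summing over the coordinates of $T_n$ gives the bound. The Borel–Cantelli lemma gives eventual equality. $\square$

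**Proof of Theorem 3.5.** Shrink $\delta$ so that $x_s\pm\delta\in(0,1)$. Up to a term that does not depend on the split, $L_n$ is the sum over the two nodes of $wH(z/w)$. Here $w=P_n(A)$, $z=\int_Af\,dP_n$, and $H(\mu)$ is $-\mu^2$ or $S_q(\mu)$. Since $H$ is concave, so is $(w,z)\mapsto wH(z/w)$.

Start from the split at $x_s$. Let $\ell(j)$ be the loss after moving the first $j$ of the $J$ sample points in $(x_s,x_s+\delta]$ to the left node. These points share one response, so each node's pair $(w,z)$ is affine in $j$, and $\ell$ is concave. By (7) and uniqueness, eventually $\ell(J)=L_n(x_s+\delta)>L_n(x_s)=\ell(0)$. Therefore

$$\ell(j)\ge\ell(0)+\frac jJ\{\ell(J)-\ell(0)\}>\ell(0),\qquad1\le j\le J.$$

The same argument applies to the left of $x_s$, which almost surely is not a sample point. By Theorems 3.2 and 3.3, eventually $|x_s^n-x_s|<\delta$. So the fitted split divides the sample exactly as $x_s$ does.

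Finally, for $u,v\ge0$ and large $n$, the interval $[x_s-u/n,\,x_s+v/n]$ contains no sample point with probability $(1-(u+v)/n)^{n-1}$. This tends to $e^{-u}e^{-v}$. $\square$

**Proof of Theorem 3.6.** Let $\bar y_l,\bar y_r$ be the fitted node values, and let $m_n$ be their midpoint. Eventually $\bar y_l<\bar y_r$ and $2\le k\le n-2$, and then

$$f(x_k)\le m_n\le f(x_{k+1}). \tag{9}$$

Indeed, if $f(x_k)>m_n$, this response is strictly closer to $\bar y_r$ than to $\bar y_l$. Moving $x_k$ to the right node would lower the SSE even before refitting, contrary to the choice of $k$. The other inequality is symmetric.

Let $\tilde y_l,\tilde y_r,\tilde m_n$ be the corresponding quantities for the split at $x_s$. We have $\tilde y_l-\mu_l=\int_{[0,x_s]}(f-\mu_l)\,dP_n\big/P_n([0,x_s])$, and likewise on the right. The two integrands are centered and have disjoint supports, so they are uncorrelated. The central limit theorem gives

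$$\sqrt n(\tilde m_n-m)\xrightarrow{d}N(0,\sigma^2),\qquad\sigma^2=\frac{V_P([0,x_s])}{4x_s^2}+\frac{V_P((x_s,1])}{4(1-x_s)^2}. \tag{10}$$

Let $D_n$ be the distance from $x_s$ to $[x_k,x_{k+1}]$, so $D_n\le|x_s^n-x_s|\to0$. Let $N_n$ count the sample points in $[x_s-D_n,x_s+D_n]$. These include all points on which the two splits disagree. Summing over the points of disagreement,
$$\bar y_l-\tilde y_l=\pm\frac1{k+1}\sum\big(f(x_i)-\tilde y_l\big),$$
and likewise on the right. Since $k/n\to x_s\in(0,1)$ and $f$ is bounded near $x_s$, there is a constant $B$ such that eventually

$$|m_n-\tilde m_n|\le BN_n/n. \tag{11}$$

For fixed $K$, the window $[x_s-K/n,x_s+K/n]$ contains at most $2K$ of the random sample points on average. The nearest sample point beyond it on either side lies within $O_p(n^{-1})$, since an interval of length $M/n$ is empty with probability tending to $e^{-M}$. Consequently,

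$$\text{on }\{D_n\le K/n\}:\qquad N_n=O_p(1),\qquad |x_k-x_s|+|x_{k+1}-x_s|=O_p(n^{-1}). \tag{12}$$

1) Apply (6) and (9) at $x_k$ if $x_k>x_s$, and at $x_{k+1}$ if $x_{k+1}<x_s$. Otherwise $D_n=0$. In all cases, eventually $c\sqrt{D_n}\le|m_n-m|$.

The Dvoretzky–Kiefer–Wolfowitz inequality states that the empirical distribution function $G_N$ of $N$ independent uniform variables satisfies $\Pr(\sup_{t\in[0,1]}|G_N(t)-t|>\varepsilon)\le2e^{-2N\varepsilon^2}$ (Massart, 1990). It gives $N_n/n\le2D_n+O_p(n^{-1/2})$. By (10) and (11),

$$c\sqrt{D_n}\le2BD_n+O_p(n^{-1/2}).$$

Since $D_n\to0$, eventually $2BD_n\le c\sqrt{D_n}/2$. Hence $D_n=O_p(n^{-1})$, and (12) gives the rate.

2) If $\sigma=0$, then $f=\mu_l$ almost everywhere to the left of $x_s$ and $f=\mu_r$ almost everywhere to the right. Monotonicity then gives (6).

Now let $\sigma>0$, and suppose that the rate holds. By (10)–(12), $\Pr(m_n>m+n^{-1/2})$ tends to some $p>0$. By (12), we can choose $K$ with $\Pr(|x_{k+1}-x_s|>K/n)<p/2$ for all large $n$. So for each large $n$, some outcome satisfies (9), $m_n>m+n^{-1/2}$ and $|x_{k+1}-x_s|\le K/n$ together. For that outcome,

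$$f(x_s+K/n)\ge f(x_{k+1})>m+n^{-1/2}.$$

The two outer terms are not random. Taking $n=\lceil K/\delta\rceil$ gives $f(x_s+\delta)\ge m+\sqrt{\delta/(2K)}$ for all small $\delta$. The other half of (6) is symmetric.

3) Here $f$ is continuous at $x_s$ and $\mu_l\ne\mu_r$, so $\sigma>0$. Fix $K$ and let $E_n=\{|x_s^n-x_s|\le K/n\}$. On $E_n$, (9) and (12) give $m_n=f(x_s)+o_p(n^{-1/2})$. By (11) and (12), the same holds for $\tilde m_n$. So for every $\varepsilon>0$, (10) gives

$$\limsup\Pr(E_n)\le\limsup\Pr\big(\sqrt n\,|\tilde m_n-f(x_s)|\le\varepsilon\big)\le\frac{2\varepsilon}{\sigma\sqrt{2\pi}},$$

where the middle term is zero if $f(x_s)\ne m$. Hence $\Pr(E_n)\to0$. $\square$

**Proof of Remark 3.7.** Work on $[-1,1]$ with $h^l(t)=3t^2$, $h^r=0$ and $g(z)=(z-1)^2$. The population criterion is $x^6+1$, so $x_s=0$. The sample criterion is $(z_k-1)^2+1$, where $z_k=\sum_{i\le k}3x_i^2\Delta_i$ is almost surely strictly increasing in $k$.

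Suppose that the minimizer satisfies $x_k=O_p(n^{-1})$. As in (12), $x_{k+1}=O_p(n^{-1})$, so the terms of $z_{k+1}$ with $x_i>0$ total $O_p(n^{-2})$.

The sum of all terms with $x_i\le0$ is a lower Riemann sum for $\int_{-1}^03t^2\,dt=1$. The sample cuts $[-1,-1/2]$ into at most $n$ pieces, of lengths $\lambda_i$, and the slope of $3t^2$ there is at most $-3$. So the lower sum falls short of $1$ by at least $\frac32\sum\lambda_i^2\ge3/(8n)$.

With probability tending to one, therefore, $z_k<z_{k+1}<1$ and $k+1\le n-1$. Then $k+1$ is a strictly better split, a contradiction. $\square$

**Proof of Corollary 3.8.** Let $\xi,\xi'$ be the independent exponential limits in Theorem 3.5. For the midpoint, $n|x_s^n-x_s|$ converges in law to $|\xi-\xi'|/2$, and $|\xi-\xi'|$ is again standard exponential. For $x_s^n=x_k$, the limit is $\xi$. Evaluating the two distribution functions at $3/2$ gives the stated coverages. The last claim is immediate from part 3) of Theorem 3.6. $\square$
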